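# The sharp stepsize threshold for the dual logarithmic barrier method without line search

Claude

*Autonomous unpublished manuscript*

**Abstract** The long-step dual logarithmic barrier method for semidefinite programming can be run without a line search, by shortening the Newton step only to keep the dual matrix positive definite. We determine how close to the boundary such steps may go. The step is limited to a fraction $\gamma$ of the way to the boundary, either by truncation or by repeated halving. For both rules the threshold is $\gamma_*=0.68380\ldots$, the positive root of $\gamma+\gamma^2+\ln(1-\gamma)=0$. If $\gamma\le\gamma_*$, the iteration for a fixed barrier parameter converges from every interior point, on every problem with independent constraints and strictly feasible primal and dual. This includes conjugate gradient steps with forcing terms bounded away from one. For every $\gamma>\gamma_*$ we construct a linear program on which the iteration fails from an open set of starting points. Two dual variables suffice for the truncation rule. Failure can also occur from a point of the central path, and on maximum cut relaxations. We give no bound on the size of the examples.

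**Keywords** Semidefinite programming · Dual logarithmic barrier method · Inexact Newton method · Fraction to the boundary

**Mathematics Subject Classification** 90C22 · 90C51 · 90C05 · 65K05

## 1 Introduction

Let $C,A_1,\dots,A_m$ be real symmetric matrices of order $n$ and let $b\in\mathbb R^m$. Consider the semidefinite program (SDP) and its dual

$$\min\{C\bullet X:\ A_i\bullet X=b_i\ (i=1,\dots,m),\ X\succeq0\},\qquad \max\Big\{b^Ty:\ S(y):=C-\sum_i y_iA_i\succeq0\Big\}.\tag{1}$$

**Assumption 1** The matrices $A_i$ are linearly independent, and both problems in (1) are strictly feasible.

For every $\mu>0$ the function

$$f_\mu(y)=-b^Ty/\mu-\ln\det S(y)$$

then has compact level sets and a unique minimizer $y(\mu)$, see [4]. Conversely, if a minimizer exists, then $X=\mu S(y(\mu))^{-1}$ is strictly feasible. A dual barrier method approximates $y(\mu)$ by Newton steps and then reduces $\mu$.

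Bellavia, Gondzio and Porcelli [1] developed an inexact, matrix-free method of this kind. Their Algorithm 2 halves the step until $S$ is positive definite and performs no other test on it. Their convergence analysis adds a test that enforces a decrease of the residual, and assumes bounded iterates. Their experiments omit this test, because it was found to be unnecessary [1, Sect. 7]. The recent regularized method [2] is likewise stated with the plain halving loop and analysed with a decrease test.

This suggests a question. *If the stepsize is controlled only by the distance to the boundary, what fraction of that distance is safe?*

The damped step of Nesterov and Nemirovskii [9] needs no line search, but it stays inside the Dikin ellipsoid. For long steps, the closest results known to us concern the affine scaling method for linear programming. Tsuchiya and Muramatsu [11] proved convergence for fractions up to $2/3$, and Hall and Vanderbei [6] showed that this is sharp for the dual estimates. Mascarenhas [7] and Terlaky and Tsuchiya [10] found non-optimal limits for the fractions $0.999$ and $0.91$. These results concern a different search direction. The example of Wächter and Biegler [12] for Newton-based barrier methods has nonlinear equality constraints and infeasible iterates.

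We show that for the barrier method the answer is exactly $\gamma_*=0.68380\ldots$. Under Assumption 1, every fraction $\gamma\le\gamma_*$ is safe (Theorem 1). Every larger fraction fails on some linear program, from an open set of starting points (Theorem 2). The halving loop of [1] is the case $\gamma=1$.

The first statement follows quickly from the inequality $\ln(1+\lambda)\ge\lambda-\lambda^2$, which is familiar from other settings, e.g. [3]. The main contribution is the converse. Above $\gamma_*$ a single step can increase $f_\mu$, but the increase may be tiny compared with the length of the step. To prevent convergence, the method must be led back to the start of this step while staying almost on a level curve. We achieve this with constraints of very small weight, which hold the iterates for a long time even when their multipliers are negative. Extending the iteration to the boundary is an idea of Megiddo and Shub [8]. Repeating constraints to change their weights is a device used in [5].

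Section 2 states the algorithm and Sect. 3 proves convergence. Constraints of small weight are studied in Sect. 4, and the counterexamples are built in Sect. 5. Section 6 treats inexact steps, central starting points and maximum cut problems. Section 7 concludes.

**Notation** We write $U\bullet V=\operatorname{trace}(U^TV)$, $\mathcal A(X)=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^Ty=\sum_iy_iA_i$. Vector norms are Euclidean and $\mathbf 1$ is the vector of ones.

## 2 The dual barrier algorithm and its stepsize rules

Fix $\mu>0$. The gradient of $f_\mu$ is $\mathcal A(S^{-1})-b/\mu$. Its Hessian is the Schur complement matrix $M$, with entries $\operatorname{trace}(A_iS^{-1}A_jS^{-1})$. We consider directions that satisfy

$$M\Delta y=-\nabla f_\mu(y)+r,\qquad \Delta y^Tr=0,\qquad \|r\|\le\eta\|\nabla f_\mu(y)\|\tag{2}$$

for a fixed $\eta\in[0,1)$. As noted in [1, Sect. 6], the middle condition holds for the conjugate gradient method started at zero, with or without preconditioning. The step is *exact* if $r=0$.

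Let $\Delta S=-\mathcal A^T\Delta y$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $S^{-1/2}\Delta S\,S^{-1/2}$, and set

$$\delta=\Big(\sum_i\lambda_i^2\Big)^{1/2},\qquad \rho=\max\{0,-\min_i\lambda_i\}.$$

Here $\delta$ is the centrality measure of [1], and $1/\rho$ is the stepsize that reaches the boundary.

> **Algorithm 1** Centering without line search
>
> **input:** $y$ with $S(y)\succ0$, $\mu>0$, and the parameter $\gamma$.
>
> 1. Compute $\Delta y$ satisfying (2).
> 2. Choose $\alpha$ by one of the following rules.
>    - **R1** ($0<\gamma<1$): $\alpha=\min\{1,\gamma/\rho\}$.
>    - **R2** ($0<\gamma\le1$): $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ with $\gamma S+\alpha\Delta S\succ0$, that is, with $\alpha\rho<\gamma$.
> 3. Set $y\leftarrow y+\alpha\Delta y$ and go to 1.

Within a barrier method the loop is left as soon as $\delta\le\tau$, for a tolerance $\tau\in(0,1)$. We study the infinite sequence $y_0,y_1,\dots$.

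## 3 Convergence analysis below the threshold

Let $\varphi(\lambda)=\lambda^2-\lambda+\ln(1+\lambda)$. The function

$$\varphi(\lambda)/\lambda^2=1-\int_0^1\frac{t\,dt}{1+\lambda t}$$

increases strictly on $(-1,\infty)$. It tends to $-\infty$ at $-1$ and equals $1/2$ at $0$. We denote its zero by $-\gamma_*$, so that $\gamma_*=0.68380\ldots$. For $0<\gamma\le\gamma_*$ put $c_\gamma=\varphi(-\gamma)/\gamma^2\in[0,1/2)$.

**Lemma 1** *Let $\Delta y$ satisfy the first two conditions in (2), and let $0<\alpha\le1$ and $\alpha\rho\le\gamma\le\gamma_*$. Then*

$$f_\mu(y)-f_\mu(y+\alpha\Delta y)=\alpha(1-\alpha)\delta^2+\sum_i\varphi(\alpha\lambda_i)\ \ge\ c_\gamma\alpha\delta^2.\tag{3}$$

*Proof* We have $\delta^2=\Delta y^TM\Delta y=-\nabla f_\mu^T\Delta y=b^T\Delta y/\mu+\sum_i\lambda_i$. The left-hand side of (3) is $\alpha b^T\Delta y/\mu+\sum_i\ln(1+\alpha\lambda_i)$, which gives the equality. The inequality follows from $\varphi(\alpha\lambda_i)\ge c_\gamma\alpha^2\lambda_i^2$. ∎

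**Theorem 1** *Let Assumption 1 hold and let $\gamma\le\gamma_*$. With either rule, the iterates of Algorithm 1 converge to $y(\mu)$ and $\delta\to0$. If $\gamma<\gamma_*$, the number of iterations with $\delta>\tau$ is at most*

$$\frac{f_\mu(y_0)-f_\mu(y(\mu))}{c_\gamma\min\{\tau^2,\gamma\tau/2\}}.$$

*Proof* Since $\rho\le\delta$, both rules give $\alpha\delta\ge\min\{\delta,\gamma/2\}$. The iteration bound follows from (3).

By (3) the iterates stay in a compact level set, on which $M$ and $M^{-1}$ are bounded. Suppose that $\|\nabla f_\mu(y_t)\|$ is bounded away from zero. By (2) the same holds for $\delta$, and hence for $\alpha\delta$.

The decrease in (3) tends to zero and all its terms are nonnegative. Thus the distance of each $\alpha\lambda_i$ from $\{0,-\gamma_*\}$ tends to zero. As $\alpha\delta$ is bounded away from zero, at every late iteration at least one of these numbers is close to $-\gamma_*$. Since $\ln(1-\gamma_*)<-1$, every late iteration reduces $\ln\det S$ by more than $1$. This contradicts compactness.

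Hence a subsequence converges to $y(\mu)$. The values of $f_\mu$ are monotone, so the whole sequence converges. Finally, (2) gives $\delta\to0$. ∎

## 4 Newton steps near a constraint of small weight

From now on $\gamma>\gamma_*$, so that $1-\gamma<1/3$. Steps are exact unless stated otherwise. A *weighted barrier* is a function

$$F(y)=c^Ty-\sum_jw_j\ln s_j(y),$$

with weights $w_j>0$ and affine *slacks* $s_j$ whose gradients span the space. Its Newton direction is denoted by $\Delta_F$. Rules R1 and R2 apply with $\lambda_j=\nabla s_j^T\Delta_F/s_j$, and Lemma 1 holds with weighted sums. The iteration is invariant under affine changes of variables.

If all $w_j/\mu$ are integers, then $F/\mu$ is the function $f_\mu$ of a problem (1) in which $S(y)$ is diagonal and contains $s_j(y)$ exactly $w_j/\mu$ times. The iterates do not depend on this choice of $\mu$, whereas

$$\delta^2=\Delta_F^T\,\nabla^2F\,\Delta_F/\mu.\tag{4}$$

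A step from $y$ to $y^+$ *keeps more than the fraction $\kappa$* of $s$ if $s(y^+)>\kappa s(y)$. We treat two cases in parallel.

- **Case 1.** The stepsizes are given by R1.
- **Case 2.** The stepsizes are prescribed elements of $\{1,\frac12,\frac14,\dots\}$. They remain fixed when the starting point or the barrier is perturbed. In Sect. 5.4 we force R2 to select them.

A *run* is a finite sequence of such steps. In both cases it depends continuously on the starting point and the weights. Suppose that an affine function $s$ is positive along a run and that every step keeps more than the fraction $1-\gamma$ of it. Then adding the term $-w\ln s$ perturbs the run by $o(1)$ as $w\to0$.

**Lemma 2** *Let $F$ be a weighted barrier in one variable with minimizer $p$. Let $z_{t+1}=z_t+\alpha_t\Delta_F(z_t)$, with $0<\alpha_t\le1$, be a sequence in its domain. Then $z_t$ converges to a point of the domain. If $z_0<p$, then $z_1>z_0$ and $z_{t+1}-z_0\ge(z_t-z_0)/2$ for all $t$.*

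*Proof* The function $F''$ is convex. So on at least one side of $p$ it is nondecreasing in the distance from $p$. On that side $|F'(z)|\le F''(z)|z-p|$, and no step from there crosses $p$. Thus $p$ is crossed at most once, and the sequence eventually moves monotonically towards $p$. This proves the first claim.

Suppose that $z=z_t<p<z^+=z_{t+1}$, and write $p=z+\kappa(z^+-z)$. At $z+\theta(z^+-z)$, with $0\le\theta<1$, each slack is at least $1-\theta$ times its value at $z$. Hence $F''$ is at most $F''(z)/(1-\theta)^2$ there, and

$$F''(z)(z^+-z)\le-F'(z)=\int_z^pF''\le F''(z)(z^+-z)\frac{\kappa}{1-\kappa}.$$

So $\kappa\ge1/2$. If $z_0<p$, the iterates therefore increase until they cross $p$, and afterwards they remain in $[p,2p-z_0]$. This proves the second claim. ∎

**Remark 1** If $m=1$, simultaneous diagonalization shows that $f_\mu$ is a weighted barrier, up to a constant. By Lemma 2 the iterates converge in the domain, so the stepsizes are bounded away from zero and the limit is $y(\mu)$. Thus, under Assumption 1, no counterexample has $m=1$.

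Now let $F$ be a weighted barrier in two variables. Let $s$ be affine with gradient $a\neq0$, and put $F_w=F-w\ln s$. With $H=\nabla^2F(y)$, define the smooth functions

$$h=a^TH^{-1}a,\qquad x=\frac{a^TH^{-1}\nabla F}{h},\qquad d=-H^{-1}(\nabla F-xa),\qquad g=\frac{H^{-1}a}{h}.\tag{5}$$

Thus $d$ is the Newton direction of $F$ restricted to a level line of $s$, and $x$ is the associated multiplier. Put $u=s(y)/w$. Substitution in $(H+waa^T/s^2)\Delta=-\nabla F+wa/s$ shows that a step for $F_w$ is given by

$$y^+=y+\alpha(d+s\lambda g),\qquad u^+=u(1+\alpha\lambda),\qquad \lambda=\frac{1-ux}{1+us/h}.\tag{6}$$

Here $\lambda$ is the relative change of $s$ along the full step.

The weight $w$ does not appear in (6). These formulae therefore extend continuously to $s(y)=0$, $u>0$. We call a sequence $(z_t,u_t)$ that they generate on the line $s=0$ a *limit sequence*. Its stepsizes are computed from $\lambda$ and from the relative changes of the slacks of $F$. In Case 1 we use R1. In Case 2 we use R2 with parameter $2/3$, and we prescribe the resulting stepsizes for the nearby runs of $F_w$.

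**Lemma 3** *Suppose that $F$ has a minimizer $p$ on the line $s=0$, and that $\nabla F(p)$ is a negative multiple of $a$, that is, $x(p)<0$. Then every limit sequence satisfies $z_t\to p$ and $u_t\to\infty$, with $\alpha_t=1$ for all large $t$.*

*Proof* By Lemma 2, $z_t$ tends to a point $z$ of the domain of $F$. If $z\ne p$, then $d(z)\neq0$, so $\alpha_t\to0$ and $\rho\to\infty$. The relative changes of the slacks of $F$ are bounded, hence $\lambda=1-u_tx(z_t)\to-\infty$. This requires $u_t\to\infty$. It also makes $u_t$ eventually decreasing, a contradiction.

So $z=p$. For large $t$ we have $\lambda>1$ and $d(z_t)$ small. Therefore $\alpha_t=1$ and $u_{t+1}>2u_t$. ∎

For $w>0$ the iterates eventually leave the line. For suitable $w$ they do so abruptly: the constraint acts as an equality at one iteration and is negligible at the next.

**Lemma 4** *Under the assumptions of Lemma 3, fix a limit sequence and $\varepsilon>0$. There are a neighbourhood $\mathcal N$ of $(z_0,u_0)$, an index $t_0$ and a number $L>0$ with the following property. Let*

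$$2.9\le\frac{\ln(1/w)}{2^kL}\le3.1,\qquad K=t_0+k+1,\tag{7}$$

*and let $y_0,\dots,y_K$ be the run for $F_w$ from a point with $(y_0,s(y_0)/w)\in\mathcal N$. Then, as the integer $k\to\infty$, uniformly in $w$ and $y_0$:*

1. *Eventually $\|y_t-z_t\|<\varepsilon$ for all $t\le K$. In Case 2 each step keeps more than one third of every slack of $F_w$.*
2. *$y_K\to p$ and $\Delta_{F_w}(y_K)\to\Delta_F(p)$.*
3. *In Case 2, suppose that for each $w$ the pair $(y_0,s(y_0)/w)$ depends on a parameter, with derivative bounded independently of $w$. Then the derivatives of $y_K$ and $\Delta_{F_w}(y_K)$ tend to zero.*

*Proof* On the line $s=0$, the map $Z(y)=y+d(y)$ is the one-dimensional Newton map. Hence $Z(p)=p$, and $Z'(p)v=0$ whenever $a^Tv=0$. Choose a closed disc $\mathcal B$ about $p$, of diameter less than $\varepsilon$, on which $x<0$, every slack of $F$ varies by a factor less than $2$, and

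$$\|Z'(y)v\|\le\tfrac14\|v\|+c\,|a^Tv|\quad\text{for all }v,\tag{8}$$

with a constant $c$.

Suppose that $y\in\mathcal B$ and $1\le u\le w^{-2/5}$. Then $us=wu^2\le w^{1/5}$. By (6), $\lambda$ lies between two fixed positive multiples of $u$, and $s(1+\lambda)=O(w^{1/5})$. With (8), the full step satisfies

$$\|y^+-p\|\le\tfrac14\|y-p\|+O(w^{1/5}),\qquad |\ln u^+-2\ln u|\le c_1,\tag{9}$$

with constants independent of $w$, $y$ and $u$. For small $w$ we get $y^+\in\mathcal B$, so the full step is taken and keeps more than half of every slack.

By Lemma 3, choose $t_0$ such that $z_t\in\operatorname{int}\mathcal B$ and $\alpha_t=1$ for $t\ge t_0$, and such that $L:=\ln u_{t_0}\ge20(1+c_1)$. Write $\hat u_t=s(y_t)/w$. By continuity of (6), choose $\mathcal N$ so that claim 1 holds up to $t_0$, with $y_{t_0}\in\mathcal B$ and $|\ln\hat u_{t_0}-L|\le1$. Induction with (9) gives

$$y_{t_0+i}\in\mathcal B,\qquad |\ln\hat u_{t_0+i}-2^iL|\le2^i(1+c_1)-c_1\le2^iL/20\qquad(0\le i\le k+1).$$

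The condition $\hat u_{t_0+i}\le w^{-2/5}$ needed for $i\le k$ holds because $1.05/2.9<2/5$. This proves claim 1, and (9) gives $y_K\to p$.

Since $1.9/3.1>0.61$, we have $\hat u_K\ge w^{-0.61}$. Therefore, at $y_K$,

$$w/s=1/\hat u_K\le w^{0.61},\qquad w/s^2=1/(w\hat u_K^2)\le w^{0.22}.\tag{10}$$

The direction $\Delta_{F_w}$ is a smooth function of $(y,w/s,w/s^2)$ near $(p,0,0)$. This proves claim 2.

For claim 3, denote derivatives by dots and put $E=\|\dot y\|+|\dot u/u|$. Then $E$ is bounded at time $t_0$. In the following $k+1$ steps we have $a^T\dot y=s\,\dot u/u$, and $\dot\lambda/\lambda=O(E)$ by (6). Hence (6) and (8) give

$$E^+\le c_2E,\qquad\|\dot y^+\|\le\tfrac14\|\dot y\|+c_2w^{1/5}E$$

for a constant $c_2\ge1$. By (7), $k=O(\ln\ln(1/w))$, so $c_2^kw^{1/5}\to0$. Thus $\dot y_K\to0$, and the derivatives of both quantities in (10) tend to zero. ∎

**Remark 2** We have $a^T\Delta_F(p)=-h(p)x(p)>0$, so $s$ does not restrict the step from $y_K$. This step therefore converges to the step for $F$ from $p$.

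## 5 Failure above the threshold

A compact subset $U$ of the domain, with nonempty interior, is called a *trap* if it does not contain the minimizer and a fixed positive number of iterations maps $U$ into $\operatorname{int}U$. For R2 we also require that these iterations use the same stepsizes for all points of $U$, and that no test of the rule holds with equality.

The orbits from a trap lie in a compact subset of the domain. This set excludes the minimizer, which is a fixed point. By continuity, a trap persists when the direction and $\rho$ are perturbed slightly and uniformly near this set.

**Theorem 2** *Let $\gamma_*<\gamma<1$ for R1, or $\gamma_*<\gamma\le1$ for R2. There are a problem (1) with diagonal data satisfying Assumption 1 and a value $\mu>0$ such that Algorithm 1 with exact steps has a trap. From every point of the trap, the iterates stay away from $y(\mu)$ and $\delta>1$ at every iteration. For R1 one can take $m=2$.*

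It suffices to construct a weighted barrier with compact level sets and a trap. We can then make the weights rational by a small perturbation and take $1/\mu$ to be a large common denominator. By (4) and compactness, this gives $\delta>1$.

### 5.1 An ascent step and a descending path

Choose $\gamma'\in(\gamma_*,\gamma)$. Choose $\beta\in(0,\gamma')$ so small that $\varphi(-\gamma')+\varphi(-\beta)<0$ and $\beta(1-\beta)\ne\gamma'(1-\gamma')$. In coordinates $(s',s'')$ let

$$B=s'+s''-\ln s'-\ln s''.$$

The full Newton step takes $P=(1+\gamma',1+\beta)$ to $Q=(1-\gamma'^2,1-\beta^2)$, and

$$B(Q)-B(P)=-\varphi(-\gamma')-\varphi(-\beta)>0.$$

The components of $\Delta_B(Q)$ are those of $P-Q$ multiplied by $\gamma'(1-\gamma')$ and $\beta(1-\beta)$. So these two vectors are not parallel. Also $\nabla B(P)^T(P-Q)>0$. We may therefore pass to affine coordinates $y=(\xi,\nu)$ in which

$$Q=(0,0),\qquad P=(1,0),\qquad\nabla B(P)=(b_0,0)\ \text{with }b_0>0,\qquad(0,1)\,\Delta_B(Q)=-1.\tag{11}$$

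On the axis $\nu=0$, the set $\{B\le B(P)\}$ is an interval $[\xi_0,1]$ with $0<\xi_0<1$.

For a small $\theta>0$ put $s_0=\nu+\theta$ and $B_\theta=B-\theta^4\ln s_0$. The full Newton step for $B_\theta$ from $P$ ends at a point $Q_\theta=Q+O(\theta^2)$. Constants in estimates involving powers of $\theta$ depend only on $B$, $P$ and $\gamma$. All barriers below have compact level sets, because their linear parts dominate the logarithms at infinity.

**Lemma 5** *For every sufficiently small $\theta$ there are points $v_1,\dots,v_N=P$ in the domain of $B_\theta$, with increasing $\xi$, and slopes $-\theta/4=\kappa_1<\dots<\kappa_N$, such that*

$$s_j=\nu-\nu(v_j)-\kappa_j(\xi-\xi(v_j)),\qquad e_j=(1,\kappa_j)$$

*satisfy $s_{j+1}(v_j)=0$ for $j<N$ and have the following properties.*

1. *$\nabla B_\theta(v_j)^Te_j<0$ and $\nabla B_\theta(v_j)^Te_{j+1}<0$ for $j<N$. Moreover $\nabla B_\theta(P)=-\theta^3\nabla s_N$.*
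2. *$\xi(v_1)\ge\xi_0/2$ and $\theta/3\le s_1(Q)\le\theta$.*
3. *The step from $P$ to $Q_\theta$ keeps more than the fraction $1-\gamma$ of $s',s'',s_0,\dots,s_N$.*

*Proof* Let $\Omega=\{B_\theta\le B_\theta(P)\}$. As $\theta\to0$ these sets stay bounded, and $B\le B(P)+o(1)$ on them. Let $\bar v$ minimize $\nu+\theta\xi/4$ over $\Omega$. The point $((1+\xi_0)/2,-3\theta/4)$ belongs to $\Omega$, so the minimum is at most $-\theta/2$. Together with $\nu(\bar v)>-\theta$, this gives $\nu(\bar v)=O(\theta)$. Hence $\xi(\bar v)\ge\xi_0-o(1)>\xi_0/2$.

Now fix $\theta$. Let $\vartheta(y)$ be the angle of the counterclockwise tangent to the level curve of $B_\theta$ through $y$. We have $\nabla B_\theta(P)=(b_0,-\theta^3)$. So the angles

$$\vartheta_1:=\vartheta(\bar v)=-\arctan(\theta/4),\qquad\vartheta_N:=\vartheta(P)=\arctan(b_0/\theta^3)$$

lie in $(-\pi/2,\pi/2)$. Extend them to an arithmetic progression $\vartheta_0,\dots,\vartheta_N$ and put $\kappa_j=\tan\vartheta_j$ for $j\ge1$. Starting from $v_N=P$, obtain $v_{j-1}$ by moving from $v_j$ in the direction $-e_j$ until $\vartheta=\vartheta_{j-2}$, for $j=N,\dots,2$.

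This is well defined for large $N$. In a compact band of level curves around $\partial\Omega$, the curvature is bounded below by a positive constant. While we remain in the band, $e_j$ is within an angle $O(1/N)$ of the tangent. So $\vartheta$ decreases at a rate bounded away from zero per unit length. Each segment thus has length $O(1/N)$ and changes $B_\theta$ by $O(1/N^2)$. The total change is $O(1/N)$, so we never leave the band.

At $v_j$, with $j<N$, the tangent has angle $\vartheta_{j-1}$. Both $e_j$ and $e_{j+1}$ point to its left, which proves property 1. As $N\to\infty$, $v_1$ tends to the unique point of $\partial\Omega$ with tangent angle $\vartheta_1$, namely $\bar v$. Since $s_1(Q)=-\nu(v_1)-\theta\xi(v_1)/4$, property 2 follows.

The path $v_1,\dots,v_N$ is convex and $s_0(v_1)>0$. Hence

$$s_j=s_1+c_j(\bar\xi_j-\xi),\qquad c_j>0,\quad\bar\xi_j\ge\xi_0/2\qquad(j=0,2,\dots,N),\tag{12}$$

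with $c_0=\theta/4$. For an affine $s$ we have $s(Q_\theta)-(1-\gamma)s(P)=\gamma s(R)$, where

$$R=P+(Q_\theta-P)/\gamma=(1-1/\gamma,0)+O(\theta^2).$$

Since $-1/2<1-1/\gamma\le0$, we get $s_1(R)\ge\theta/3-\theta/8-O(\theta^2)>0$. Then (12) gives $s_j(R)>0$ for all $j$. The fractions kept of $s'$ and $s''$ tend to $1-\gamma'$ and $1-\beta$ as $\theta\to0$. This proves property 3. ∎

### 5.2 Following the path

For weights $w_1,\dots,w_N$ put

$$G_j=B_\theta-\sum_{i>j}w_i\ln s_i,\qquad j=0,\dots,N.$$

For $j\ge1$ let $p_j$ be the minimizer of $G_j$ on the line $s_j=0$. By convexity of the path, $s_i(v_{j-1})>0$ for $i>j$. We take all weights so small that

$$\nabla G_j(v_{j-1})^Te_{j-1}<0,\qquad\nabla G_j(v_{j-1})^Te_j<0\qquad(2\le j\le N).\tag{13}$$

**Lemma 6** *There are arbitrarily small weights $w_2,\dots,w_N$ such that, for $j=1,\dots,N$:*

1. *$\nabla G_j(p_j)$ is a negative multiple of $\nabla s_j$, and $\xi(p_j)>\xi(v_{j-1})$ if $j\ge2$.*
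2. *Some run for $G_j$ from $p_j$ ends at distance less than $\theta^2$ from $Q_\theta$. Its last step keeps more than the fraction $1-\gamma$ of $s_1,\dots,s_j$, and its other steps keep more than one third. In Case 2 the same holds for all slacks of $G_j$.*

*Proof* For $j=N$ we have $p_N=P$, and Lemma 5 gives a run consisting of one full step. Suppose that $w_{j+1},\dots,w_N$ are fixed and the claims hold for some $j\ge2$. We choose $w_j$.

Along the line $s_{j-1}=0$, the slack $s_j$ decreases and vanishes at $v_{j-1}$. By (13) and convexity, $G_j$ decreases up to that point. Hence $p_{j-1}\to v_{j-1}$ as $w_j\to0$, and stationarity gives

$$\frac{s_j(p_{j-1})}{w_j}=\frac{\kappa_{j-1}-\kappa_j}{\nabla G_j(p_{j-1})^Te_{j-1}}\longrightarrow u_0>0.$$

For small $w_j$ we also have $\nabla G_{j-1}(p_{j-1})^Te_j=\nabla G_j(p_{j-1})^Te_j<0$, while $\nabla s_{j-1}^Te_j>0$. This proves claim 1 for $j-1$.

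Apply Lemmas 3 and 4 to $F=G_j$, $s=s_j$ and the limit sequence from $(v_{j-1},u_0)$. For $1\le i<j$, the function $s_i$ is nonnegative at $z_0=v_{j-1}$ and increases along $e_j$. Lemma 2 gives $s_i(z_1)>0$ and $s_i(z_{t+1})\ge s_i(z_t)/2$. Moreover $s_i(z_t)\to s_i(p_j)>0$. So $s_i(z_{t+1})-s_i(z_t)/3$ is bounded below by a positive constant.

Choose $\varepsilon$ small in Lemma 4 and let $w_j\to0$ subject to (7). The first $K$ steps for $G_{j-1}$ from $p_{j-1}$ then keep more than one third of the required slacks. By Remark 2 and continuity, the subsequent steps converge to the run for $G_j$ from $p_j$. The inequalities in claim 2 are strict, so they persist for small $w_j$. ∎

Let $\hat Q$ be the end point of the run for $j=1$. Then $\hat Q=Q+O(\theta^2)$ and $\theta/4\le s_1(\hat Q)\le2\theta$. It remains to choose $w=w_1$ and to bring the iterates from $\hat Q$ to the line $s_1=0$.

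Consider the compact convex set

$$D=\{y:\|y-Q\|\le\sqrt\theta,\ s_1(y)\ge0\}.$$

By (12), all slacks of $G_1$ are positive on $D$, and $s_0\ge\theta\xi_0/16$ there. We may thus assume $w_2,\dots,w_N$ so small that the gradient and Hessian of $G_1-B$ are $O(\theta^2)$ on $D$. From now on (5) refers to $F=G_1$ and $s=s_1$. By (11), $hx=1+O(\sqrt\theta)$ on $D$. The functions $h,x,d,g$ are bounded there, and $h,x$ are bounded below by positive constants, all independently of $\theta$.

### 5.3 Closing the loop for rule R1

Put $q=1-\gamma$ and $\pi=(s,\zeta)=(s_1(y),w/s_1(y))$. Suppose that $y\in D$ and $\pi\in[0,3\theta]^2$. By (6), the step for $G_0$ that multiplies $s_1$ by $q$ has stepsize $\gamma(\zeta+s/h)/(x-\zeta)=O(\theta)$. It is

$$y^+=y+\Gamma(y,\pi),\qquad\Gamma(y,\pi)=\gamma\,\frac{\zeta+s/h}{x-\zeta}\,d-\gamma sg=O(\|\pi\|).\tag{14}$$

This step changes $s'$, $s''$ and the terms $c_j(\bar\xi_j-\xi)$ of (12) by a relative amount $O(\theta)$. So it keeps more than the fraction $q$ of every other slack, and it is the step selected by R1.

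Take $w=\theta s_1(\hat Q)q^l$ with $l$ a positive integer, and let $\|y_0-\hat Q\|\le\theta^2$. As long as (14) applies,

$$\pi_t=\big(q^ts_1(y_0),\ \theta q^{l-t}s_1(\hat Q)/s_1(y_0)\big).$$

For $t\le l$ these pairs lie in $[0,3\theta]^2$, and their norms sum to $O(\theta)$. By induction, $y_0,\dots,y_l\in D$ and (14) describes the first $l$ steps.

We claim that $y_l$ converges as $l\to\infty$ and $y_0\to\hat Q$. With $\theta$ and $G_1$ fixed, $\Gamma$ is smooth on $D\times[0,3\theta]^2$ and vanishes for $\pi=0$. Hence, for a constant $c$,

$$\|\Gamma(y,\pi)-\Gamma(y',\pi')\|\le c\|\pi\|\,\|y-y'\|+c\|\pi-\pi'\|.$$

Compare two runs of lengths $l\le l'$ by inserting $l'-l$ idle steps, with $\pi=0$, in the middle of the shorter one. Then $\sum_t\|\pi_t-\pi'_t\|=O(\|y_0-y_0'\|+q^{l/2})$. The discrete Gronwall inequality gives the same bound for $\|y_l-y'_{l'}\|$. Therefore

$$(y_l,\,s_1(y_l)/w)\longrightarrow(z_0,1/\theta)$$

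for some $z_0\in D$ with $s_1(z_0)=0$.

Apply Lemma 4 to the limit sequence from $(z_0,1/\theta)$. Choose a closed disc $U$ about $\hat Q$ such that $(y_l,s_1(y_l)/w)\in\mathcal N$ for all $y_0\in U$ and all large $l$. For every large $k$, some $l$ gives a weight $w$ satisfying (7).

As $k\to\infty$, the iterate $y_{l+K}$ tends to $p_1$, uniformly on $U$. By Remark 2 and continuity, the following steps converge uniformly to the run of Lemma 6, which ends at $\hat Q$. So for large $k$ a fixed number of iterations maps $U$ into $\operatorname{int}U$. No point of $U$ is the minimizer, since the first step changes $s_1$. Thus $U$ is a trap for $G_0$, and Theorem 2 holds for R1.

### 5.4 Closing the loop for rule R2

**An attracting cycle with prescribed stepsizes.** Consider $G_1(y)-(1-3\theta)\nabla G_1(\hat Q)^Ty$. Its gradient at $\hat Q$ is $O(\theta)$, and its Hessian on $D$ is $\nabla^2B(Q)+O(\sqrt\theta)$. So its minimizer on the line $s_1=0$ is a point $z_0=\hat Q+O(\theta)$ of $D$. With $\bar H$ the mean Hessian between $\hat Q$ and $z_0$, we have

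$$3\theta\nabla G_1(\hat Q)+\bar H(z_0-\hat Q)=\chi a$$

for some $\chi\in\mathbb R$. Multiplication by $a^T\bar H^{-1}$ gives

$$\chi\,a^T\bar H^{-1}a=3\theta(1+O(\sqrt\theta))-s_1(\hat Q)>0.$$

Put $u_0=1/\chi$ and apply Lemma 4, in Case 2, to the limit sequence from $(z_0,u_0)$.

Along the Newton flow $dy/dt=\Delta_{G_0}(y)$ from $y_0$, the gradient equals $e^{-t}\nabla G_0(y_0)$. The flow exists for all $t\ge0$: it is the minimizer of $G_0(y)-e^{-t}\nabla G_0(y_0)^Ty$, which has compact level sets. At the time when $e^{-t}=1-3\theta$, its position is characterized by

$$\nabla G_1(y)-\frac au=(1-3\theta)\Big(\nabla G_1(y_0)-\frac{wa}{s_1(y_0)}\Big),\qquad s_1(y)=wu.$$

For $(y_0,w)=(\hat Q,0)$ this system has the solution $(z_0,u_0)$, with nonsingular Jacobian. The implicit function theorem gives a closed disc $U$ about $\hat Q$ such that, for $y_0\in U$ and small $w$, the solution lies in $\operatorname{int}\mathcal N$. Its derivative with respect to $y_0$ is bounded independently of $w$.

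Newton steps with constant stepsize $2^{-i}$ are Euler steps for this flow. For fixed $w$ they converge to it in $C^1(U)$ as $i\to\infty$. For $i$ large, depending on $w$, they thus supply initial pairs in $\mathcal N$ that satisfy the hypothesis of claim 3 in Lemma 4. Each of these steps keeps more than one third of every slack.

Follow them by the $K$ steps of Lemma 4 and then by the stepsizes of the run in Lemma 6. As $k\to\infty$, the resulting map on $U$ tends uniformly to $\hat Q$, and its derivative tends to zero. For large $k$ it is a contraction of $U$ into its interior.

We obtain a nonconstant periodic orbit $y_1,\dots,y_T$ for $G_0$, with prescribed stepsizes $\alpha_t$. It is *attracting*, meaning that the derivative of the return map has spectral radius less than one. One step keeps more than the fraction $1-\gamma$ of every slack, and all the others keep more than one third. By Lemma 1 with parameter $2/3$, these others strictly decrease $G_0$. Hence the points $y_t$ are distinct.

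**Making the orbit affinely independent.** Introduce variables $\omega_1,\dots,\omega_T$ and linear functions $l_1,\dots,l_T$ of $y$ with small coefficients. Set

$$\tilde G(y,\omega)=G_0(y)+\varepsilon\sum_{i=1}^T\big[\omega_i-\ln\omega_i-\varepsilon'\ln(\omega_i+l_i(y))\big].$$

Divide the Newton equations for $\omega$ by $\varepsilon$. The system is then smooth in $(\varepsilon,\varepsilon')$ and nonsingular at $(0,0)$. There the iteration for $y$ is unchanged, and $\omega_i^+=\omega_i+\alpha_t\omega_i(1-\omega_i)$. So $(y_t,\mathbf 1)$ is an attracting periodic orbit, and it persists smoothly for small $\varepsilon,\varepsilon'$.

For $\varepsilon=0$ write its coordinates as $\omega_{i,t}=1+\varepsilon'W_{it}+O(\varepsilon'^2)$. Linearizing the Newton equation gives

$$W_{i,t+1}=(1-\alpha_t)W_{it}+\alpha_t\Big(J\frac1{1+l_i}\Big)_t,\qquad(J\psi)_t:=\psi(y_t)+\nabla\psi(y_t)^T\Delta_{G_0}(y_t).\tag{15}$$

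The vectors $J(1/(1+l))$, with $l$ small, span $\mathbb R^T$. Indeed, suppose that a linear functional annihilates all of them. Expanding in the coefficients of $l$ shows that it annihilates $J\psi$ for every polynomial $\psi$. By Hermite interpolation at the distinct points $y_t$, it is zero.

Choose the $l_i$ so that these vectors form a basis. By (15), each of them is obtained from the corresponding row of $W$ by one and the same linear map. Hence $W$ is nonsingular. For small $\varepsilon'>0$, and then small $\varepsilon>0$, the $T$ points of the orbit of $\tilde G$ are therefore affinely independent. The new slacks stay close to $1$ along it.

**Forcing the stepsizes.** For each $t$ with $\alpha_t<1$, take an affine function equal to $5$ at the $t$-th point and to $2$ at all the others. Every step of the orbit keeps at least $2/5>1-\gamma$ of it. The step from the $t$-th point with stepsize $2\alpha_t$ would make it equal to $-1$.

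Add these functions to $\tilde G$ as slacks with sufficiently small weights. The attracting orbit and all the strict inequalities persist. Near the $t$-th point, R2 now rejects every stepsize larger than $\alpha_t$ and accepts $\alpha_t$. A small closed ball about one point of the orbit, in a norm for which the return map is a contraction, is a trap. This completes the proof of Theorem 2. ∎

## 6 Consequences for the long-step method

The long-step method of [1] uses inexact steps and starts each centering, after the first, from a point near the previous centre. Neither feature prevents the failure.

**Corollary 1** *Let $\gamma$ be as in Theorem 2 and let $\sigma\in(0,1)$ be any reduction factor. The example can be chosen so that $y(\mu/\sigma)$ lies in the interior of the trap. Moreover, there is $\eta_0>0$, depending on the example, such that the failure persists for all steps satisfying (2) with $\eta\le\eta_0$.*

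*Proof* Let $f=f_\mu$ be the barrier of Theorem 2, with linear part $c^Ty$, and let $y^\circ$ be interior to the trap. Define $v$ by $(1-\sigma)(c+v)=\nabla f(y^\circ)$. For a large integer $k$ consider

$$f(y)+v^Ty-k\ln(1+v^Ty/k).$$

As $k\to\infty$, this barrier tends to $f$ locally uniformly, together with its derivatives. The relative changes of the new slack tend to zero. So the trap and the inequality $\delta>1$ persist.

The barrier for the parameter $\mu/\sigma$ is obtained by subtracting $(1-\sigma)(c+v)^Ty$. It tends to $f(y)-\nabla f(y^\circ)^Ty$, so it has a minimizer tending to $y^\circ$. In particular Assumption 1 holds. The last claim follows because the relative error of the direction is $O(\eta)$ on compact subsets of the domain. ∎

When $m=2$, the partial Cholesky preconditioner of [1] with one column equals $M$. With this preconditioner the steps in the example for R1 are therefore exact, whatever the forcing term.

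The maximum cut relaxation of a weighted graph with Laplacian $\Lambda$ has the dual

$$\min\{\mathbf 1^Ty:\ \operatorname{Diag}(y)-\Lambda/4\succeq0\}.$$

**Corollary 2** *Let $\gamma$ be as in Theorem 2. There are a complete graph with positive real edge weights, a value $\mu>0$ and a strictly feasible starting point such that Algorithm 1 with exact steps, applied to the maximum cut relaxation, has $\delta>1$ at every iteration.*

*Proof* Write the barrier of Theorem 2 as $c^Ty-\sum_j\ln s_j(y)$, with repetitions. Replace it by

$$c^Ty+\omega-\ln\omega-\sum_j\ln(s_j(y)+\varepsilon\omega).$$

For $\varepsilon=0$, a value $\omega\in[\frac12,\frac32]$ never restricts the step, and $|\omega^+-1|=|\omega-1|\,|1-\alpha\omega|<\frac12$. So the product of the trap with this interval is a trap, also for small $\varepsilon>0$.

The objective and all slacks now increase along the $\omega$-axis. Take a basis of vectors close to this axis and rescale them and the slacks. The barrier becomes, up to a constant,

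$$\mathbf 1^Tz-\sum_j\ln(a_j^Tz-\beta_j),\qquad a_j>0,\quad\mathbf 1^Ta_j=1.$$

Let $r_j$ be the unit vector whose entries are the square roots of those of $a_j$. Replace the $j$-th slack by the block

$$Z_j(z)=\operatorname{Diag}(z)-\beta_jI+t(I-r_jr_j^T).$$

As $t\to\infty$, $Z_j(z)^{-1}\to r_jr_j^T/(a_j^Tz-\beta_j)$ locally uniformly on the domain. Hence the gradient, the Hessian, $\rho$ and $\delta$ converge to those of the scalar barrier.

Append blocks $\operatorname{Diag}(z)+tI$ until there are $k-1$ blocks, where $k$ is a power of two. Place one more block $\operatorname{Diag}(z)+t'(I+\mathbf 1\mathbf 1^T)$ in front. The inverses of the added blocks tend to zero as $t,t'\to\infty$. So, for large $t$ and $t'$, the function $\mathbf 1^Tz-\sum_j\ln\det Z_j(z)$, summed over all $k$ blocks, has a trap on whose orbits $\delta>1$.

Let $V$ be an orthogonal Hadamard matrix of order $k$ with constant first column. Conjugation of the block diagonal matrix by $V\otimes I$ gives $I\otimes\operatorname{Diag}(z)+Y$, with $Y$ constant. All entries of $Y$ are positive if $t'$ is large enough. This matrix equals $\operatorname{Diag}(y)-\Lambda/4$ for the edge weights $4Y_{ij}$, where $y$ is $(z,\dots,z)$ plus a constant vector.

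Conjugation by $V\otimes I$ turns any block diagonal matrix into one with equal diagonal blocks. Thus $\operatorname{diag}(S^{-1})$ consists of $k$ equal parts. So does $M\Delta y=\operatorname{diag}(S^{-1}\operatorname{Diag}(\Delta y)S^{-1})$ whenever $\Delta y$ does. For $\mu=k$, the Newton direction of the maximum cut barrier is therefore $(\Delta z,\dots,\Delta z)$, where $\Delta z$ is the Newton direction of the block barrier. The values of $\rho$ and $\delta$ coincide, and the claim follows. ∎

## 7 Conclusions

Under Assumption 1, centering by Newton steps without a line search converges on all problems and from all interior points if and only if $\gamma\le\gamma_*=0.68380\ldots$. The threshold is the same for truncation and halving, for linear and semidefinite programs, and for exact and conjugate gradient steps.

For the method of [1] this gives a simple safeguard: test $\frac23S+\alpha\Delta S$ for positive definiteness in place of $S+\alpha\Delta S$. The inner iteration then terminates, with no residual test and no boundedness assumption. The new iterate needs its own Cholesky factorization, since it is no longer the matrix that was tested.

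The counterexamples use weights of widely different magnitudes, so their order $n$ is very large. They do not conflict with the good behaviour reported in [1]. We have not determined the threshold for a given $n$.
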